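# How much can averaging along the Lasso path improve on the best penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging estimators along the Lasso path is at least as good as selecting one of them, provided that the weights are well chosen. We determine how much better it can be. For every design with $p$ predictors, an average of $M\ge2$ Lasso estimators improves on the prediction risk of the optimally tuned Lasso by at most a factor of order $\log p\,\min(M,\log^2p)$, once the risk exceeds the parametric level. Up to a polylogarithmic remainder, this remains true when the grid and the weights depend on the data in any way. When $p$ is at most polynomial in the sample size $n$, this order is attained by Mallows weights, on a standardized design with four active variables. The largest gain over the whole path is thus of order $\log^3p$. Debiasing removes this ceiling: an average of two debiased Lasso estimators can beat every single one by a factor of order $\min(n,p)$, which is the largest possible.

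**Keywords:** Debiased Lasso, Degrees of Freedom, Model Averaging, Oracle Risk, Regularization Path.

## 1 Introduction

In high-dimensional regression, the Lasso (Tibshirani, 1996) returns a whole path of estimators, indexed by a regularization parameter. Usually one point of the path is selected. Model averaging (MA) combines several of them instead.

Averaging over the Lasso penalty was proposed by Schomaker (2012). Feng and Liu (2020) used Mallows weights in the spirit of Hansen (2007). In some of their simulations the average beat the Lasso tuned with knowledge of the true coefficients, and they left the theory of this comparison aside. Léonard et al. (2025) averaged debiased Lasso estimators along the path, in order to combine prediction with inference. Their optimality statement compares the selected weights with the best weights, and they note that the average is then asymptotically no worse than any of its components. Yu et al. (2026) gave finite-sample comparisons with the best weights for Lasso-type M-estimators, under restricted eigenvalue conditions. These guarantees do not say how far the best average can be from the best single estimator.

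For least squares candidates this distance has been studied. With nested models, Peng and Yang (2022) and Xu and Zhang (2022) found that averaging can remove a fixed fraction of the risk without changing its order, and G. Cui and Yang (2026) characterized when this happens. With non-nested models, B. Cui and Yang (2026) gave conditions under which the order improves. All of these works use explicit risk formulas for fixed projections. The Lasso is nonlinear, and its supports are random and not nested. We know of no corresponding result for it.

In this paper we find the worst-case gain for both paths. For the Lasso it is of order $\log p$ with two models, grows linearly with the number of models, and saturates at $\log^3p$. The upper bound needs no assumption on the design, the sparsity or the grid. For the debiased Lasso the worst-case gain is of order $\min(n,p)$, already with two models.

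Section 2 gives the setting. Section 3 defines the gain and treats two cases where it is small. Section 4 contains the main results and Section 5 concludes. The longer proofs are in Section 6.

## 2 Framework

We consider the model
$$Y=\mathbf X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $\mathbf X\neq0$ is a fixed $n\times p$ matrix with columns $X_j$. We write $q:=\min(n,p)$ and call $\mathbf X$ *standardized* if $\|X_j\|^2=n$ for all $j$, where $\|\cdot\|$ is the Euclidean norm. For $\lambda\ge0$, the Lasso and the debiased Lasso are
$$\hat\beta_\lambda\in\arg\min_\beta\Big(\frac1n\|Y-\mathbf X\beta\|^2+\lambda\|\beta\|_1\Big),\qquad \hat\beta^d_\lambda:=\hat\beta_\lambda+\frac1n\hat\Omega\mathbf X^T(Y-\mathbf X\hat\beta_\lambda).$$

The matrix $\hat\Omega$ is the node-wise estimator of van de Geer et al. (2014), with a penalty $\eta>0$. The $j$th row of $\hat\Omega\mathbf X^T$ is $(X_j-\mathbf X_{-j}\hat\gamma_j)^T/\hat\tau_j^2$, where
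$$\hat\gamma_j\in\arg\min_\gamma\Big(\frac1n\|X_j-\mathbf X_{-j}\gamma\|^2+2\eta\|\gamma\|_1\Big),\qquad \hat\tau_j^2:=\frac1n\|X_j-\mathbf X_{-j}\hat\gamma_j\|^2+\eta\|\hat\gamma_j\|_1 .$$
Estimators are compared through the loss $L_n(\hat\beta):=\|\mathbf X(\hat\beta-\beta_0)\|^2/n$. It does not depend on which minimizers are chosen.

### 2.1 Conventions for the proofs

The letters $c,C$ denote positive universal constants that may change from line to line. In all proofs we take $\sigma=1$, divide $\mathbf X$ by $\sqrt n$ and multiply losses by $n$. We also rescale $\lambda$ so that the Lasso minimizes $\frac12\|Y-\mathbf X\beta\|^2+\lambda\|\beta\|_1$. Only the projection of $Y$ on the column space of $\mathbf X$ matters, so we work in this space, of dimension $N\le q$.

Let $\mu:=\mathbf X\beta_0$. The fit, the error and the residual of the Lasso are
$$\hat\mu_\lambda:=\mathbf X\hat\beta_\lambda,\qquad h_\lambda:=\hat\mu_\lambda-\mu,\qquad r_\lambda:=Y-\hat\mu_\lambda=\epsilon-h_\lambda .$$
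In particular $r_0=0$. We write $\|f\|_{L^2}:=(\mathbb E\|f\|^2)^{1/2}$ and use three known facts.

**(F1)** (Tibshirani and Taylor, 2012.) The residual $r_\lambda$ is the projection of $Y$ on $\{v:\|\mathbf X^Tv\|_\infty\le\lambda\}$, so $r_\lambda$ and $h_\lambda$ are 1-Lipschitz in $\epsilon$. For almost every $Y$, the span $W_\lambda$ of the active columns is the same for all solutions, and the Jacobian of $h_\lambda$ is the orthogonal projection $P_\lambda$ on $W_\lambda$. With $\hat s_\lambda:=\dim W_\lambda$, the degrees of freedom are $d_\lambda:=\mathbb E\hat s_\lambda=\mathbb E\langle\epsilon,h_\lambda\rangle$.

**(F2)** (Houdré et al., 1998.) Let $\epsilon'$ be an independent copy of $\epsilon$ and $\epsilon_t:=t\epsilon+\sqrt{1-t^2}\,\epsilon'$. For real Lipschitz functions $f,g$,
$$\operatorname{Cov}\{f(\epsilon),g(\epsilon)\}=\int_0^1\mathbb E\langle\nabla f(\epsilon),\nabla g(\epsilon_t)\rangle\,dt .$$

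**(F3)** (Bellec and Zhang, 2021, Theorem 2.1.) For a Lipschitz vector field $f$ of $\epsilon$,
$$\mathbb E(\langle\epsilon,f\rangle-\operatorname{div}f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}\{(\nabla f)^2\}.$$

When the Lasso solution is unique, $\hat s_\lambda$ is its number of nonzero coefficients. We also use that uniformly Lipschitz functions of $\epsilon$ which converge pointwise converge in $L^2$, by dominated convergence.

## 3 The gain from averaging

Let $\mathcal H_M$ be the set of weights $\mathbf w=(w_\lambda)_{\lambda\ge0}$ that are nonnegative, sum to one and have at most $M$ nonzero entries. An element of $\mathcal H_M$ thus specifies both a grid and weights on it. Define
$$\hat\beta(\mathbf w):=\sum_\lambda w_\lambda\hat\beta_\lambda,\qquad \hat\beta^d(\mathbf w):=\sum_\lambda w_\lambda\hat\beta_\lambda^d .$$
The second average is the one studied by Léonard et al. (2025). Since the weights sum to one, it is also the debiased version of the first.

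Let $R_n(\lambda):=\mathbb EL_n(\hat\beta_\lambda)$, $R_n(\mathbf w):=\mathbb EL_n(\hat\beta(\mathbf w))$ and $R_n^*:=\inf_{\lambda\geq0} R_n(\lambda)$. The *gain* is
$$G_M:=\frac{R_n^*}{\inf_{\mathbf w\in\mathcal H_M}R_n(\mathbf w)+\sigma^2/n},$$
and $G_M^d$ is defined in the same way for the debiased path. The term $\sigma^2/n$ discards improvements below the cost of estimating one parameter.

In the proofs the rescaled risks are written $R_\lambda$, $R_{\mathbf w}$ and $R^*$. We also put $h_{\mathbf w}:=\sum w_\lambda h_\lambda$ and
$$T_\lambda:=\mathbb E\|r_\lambda\|^2=N+R_\lambda-2d_\lambda,\qquad V_{\lambda\nu}:=\mathbb E\langle h_\lambda-\mathbb Eh_\lambda,\,h_\nu-\mathbb Eh_\nu\rangle,\qquad V_\lambda:=V_{\lambda\lambda}.$$

We start from the classical angle inequality for projections on nested convex sets. Let $\lambda\le\nu$. The optimality conditions and the monotonicity of the $\ell_1$ norm along the path give
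$$\langle r_\lambda,r_\nu-r_\lambda\rangle=\langle r_\lambda,\hat\mu_\lambda-\hat\mu_\nu\rangle\ge\lambda(\|\hat\beta_\lambda\|_1-\|\hat\beta_\nu\|_1)\ge0 .$$
Rearranging, and taking expectations for the last line, we obtain
$$\langle r_\lambda,r_\nu\rangle\ge\|r_\lambda\|^2,\tag{1}$$
$$\|h_\lambda-h_\nu\|^2\le\|r_\nu\|^2-\|r_\lambda\|^2,\tag{2}$$
$$\mathbb E\langle h_\lambda,h_\nu\rangle\ge R_\lambda-d_\lambda+d_\nu.\tag{3}$$

The next proposition gives two situations where little can be gained.

**Proposition 1.** *Let $\mathbf w\in\mathcal H_M$, and let the minima and maxima below run over its support.*

1. *For every design, $\min R_n(\lambda)\le R_n(\mathbf w)+\dfrac{\sigma^2}{2n}\max\mathbb E\hat s_\lambda$.*
2. *If the columns of $\mathbf X$ are orthogonal, then $\min R_n(\lambda)\le2R_n(\mathbf w)$.*

*Proof.* 1. By (3), $R_{\mathbf w}\ge\min R_\lambda-\sum_{\lambda,\nu}w_\lambda w_\nu|d_\lambda-d_\nu|$. The mean distance between two i.i.d. variables in $[0,D]$ is at most $D/2$.

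2\. Each coordinate of $\hat\mu_\lambda$ is a Gaussian variable $y$, soft-thresholded at a level proportional to $\lambda$. For $\lambda\le\nu$, the coordinates of $\hat\mu_\nu$ and of $\hat\mu_\lambda-\hat\mu_\nu$ are nondecreasing in $y$, so $V_{\lambda\nu}\ge V_\nu$. The bias at level $t$ is $-\int_0^t\{\mathbb P(y>s)-\mathbb P(y<-s)\}ds$, whose integrand has constant sign. Hence $\langle\mathbb Eh_\lambda,\mathbb Eh_\nu\rangle\ge\|\mathbb Eh_\lambda\|^2$. If $\lambda(\cdot)$ is the quantile function of $\mathbf w$, then
$$R_{\mathbf w}\ge\int_0^1\big\{2tV_{\lambda(t)}+2(1-t)\|\mathbb Eh_{\lambda(t)}\|^2\big\}dt\ge\min R_\lambda\int_0^12\min(t,1-t)\,dt=\tfrac12\min R_\lambda.\qquad\square$$

**Remark 1.** If $R_n(\lambda)\gtrsim\sigma^2s_0(\log p)/n$ and $\mathbb E\hat s_\lambda\lesssim s_0$ throughout the grid, part 1 shows that fixed weights remove at most a fraction $O(1/\log p)$ of the best risk on the grid. A large gain needs candidates with many degrees of freedom.

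## 4 Theoretical properties

Our upper bounds involve the factor
$$\Gamma_M:=\log(ep)\,\min\{M,\ \log(ep)\log(eq)\}\le\log^3(ep).$$
The first one concerns fixed weights.

**Theorem 1.** *For every $\mathbf X$, $\beta_0$, $M$ and $\mathbf w\in\mathcal H_M$,*
$$R_n^*\le C\,\Gamma_M\,R_n(\mathbf w)+\frac{4\sigma^2}{n}.$$

The three logarithms have separate sources. By (3), biases can cancel only if some candidates have many degrees of freedom. The variance of such a candidate can be smaller than its degrees of freedom, but only by a factor $\log p$. Among candidates with comparable degrees of freedom, only about $\log p$ can be weakly correlated. Finally, the degrees of freedom have only about $\log q$ dyadic scales. Two lemmas make this precise.

**Lemma 1.** *For all $\lambda,\nu$ we have $V_{\lambda\nu}\ge0$. If $d_\lambda\ge1$, then $d_\lambda\le8\log(ep)\,V_\lambda$.*

The first argument below is the one behind the correlation inequality of Hu (1997) for convex functions. The second uses a standard union bound over subspaces, of the kind used by Bellec and Zhang (2021) for the variance of $\hat s_\lambda$.

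*Proof.* Applying (F2) to each coordinate gives $V_{\lambda\nu}=\int_0^1\mathbb E\operatorname{tr}\{P_\lambda(\epsilon)P_\nu(\epsilon_t)\}dt$. This is nonnegative because both matrices are positive semidefinite.

Now mark with a prime the quantities computed from $\epsilon'$. Put $z:=(\epsilon-\epsilon')/\sqrt2$ and $U:=W_\lambda+W_\lambda'$. Then $\hat\mu_\lambda-\hat\mu'_\lambda\in U$, and
$$\sqrt2\,\mathbb E\langle z,\hat\mu_\lambda-\hat\mu_\lambda'\rangle=2d_\lambda,\qquad\mathbb E\|\hat\mu_\lambda-\hat\mu'_\lambda\|^2=2V_\lambda.$$
The Cauchy–Schwarz inequality gives $d_\lambda^2\le V_\lambda\,\mathbb E\|P_Uz\|^2$, where $P_U$ is the projection on $U$.

At most $p^k/k!$ subspaces of dimension $k$ are spanned by columns, and $\mathbb E\exp(\chi^2_k/4)=2^{k/2}$. Therefore
$$\mathbb E\exp\{\|P_Uz\|^2/4-\dim(U)\log(\sqrt2p)\}\le e.$$
By Jensen's inequality and $\mathbb E\dim U\le2d_\lambda$, we get $\mathbb E\|P_Uz\|^2\le4+8d_\lambda\log(\sqrt2p)\le8d_\lambda\log(ep)$. $\square$

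**Lemma 2.** *Suppose that $R^*\ge4$ and let $\mathbf w\in\mathcal H_M$.*

1. *We have $R^*\le C\Gamma_MR_{\mathbf w}$.*
2. *If $R_\lambda\le170N^2$ on the support of $\mathbf w$, then $\big(\sum w_\lambda\sqrt{R_\lambda}\big)^2\le C\Gamma_M\log(eq)R_{\mathbf w}$.*

*Proof.* Put $\ell:=\log(ep)$. Split the support into $\mathcal A:=\{\lambda:d_\lambda>R_\lambda/4\}$ and its complement $\mathcal B$.

*Step 1: The set $\mathcal A$.* Here $1<d_\lambda\le N$. Group the points according to the value $D\in\{1,2,4,\dots\}$ with $D\le d_\lambda<2D$. There are at most $2\log(eq)$ groups. Within a group, Lemma 1 and the definition of $\mathcal A$ give
$$V_\lambda\ge D/(8\ell),\qquad R_\lambda<8D,\qquad|T_\lambda-N|<4D .$$
Cut each group into at most $\lceil64\ell\rceil$ cells on which $T_\lambda$ varies by at most $D/(8\ell)$. For $\lambda,\nu$ in the same cell, (2) yields
$$2V_{\lambda\nu}\ge V_\lambda+V_\nu-\mathbb E\|h_\lambda-h_\nu\|^2\ge\frac D{8\ell}\ge\frac{\sqrt{R_\lambda R_\nu}}{64\ell}.$$
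The number $J$ of nonempty cells is at most $\min\{M,130\,\ell\log(eq)\}$. Since all the $V_{\lambda\nu}$ are nonnegative,
$$R_{\mathbf w}\ge\sum_{\lambda,\nu}w_\lambda w_\nu V_{\lambda\nu}\ge\frac1{128\ell}\sum_{\text{cells }I}\Big(\sum_{\lambda\in I}w_\lambda\sqrt{R_\lambda}\Big)^2 .$$
By Cauchy–Schwarz, $S:=\sum_{\mathcal A}w_\lambda\sqrt{R_\lambda}$ satisfies $S^2\le128\,\ell JR_{\mathbf w}\le C\Gamma_MR_{\mathbf w}$.

*Step 2: The set $\mathcal B$.* Let $g:=\sum_{\mathcal B}w_\lambda h_\lambda$. The triangle inequality gives $\|g\|_{L^2}\le\sqrt{R_{\mathbf w}}+S$, so $\mathbb E\|g\|^2\le C\Gamma_MR_{\mathbf w}$. On the other hand, (3) gives
$$\mathbb E\langle h_\lambda,h_\nu\rangle\ge\tfrac34\min(R_\lambda,R_\nu)\qquad\text{for }\lambda,\nu\in\mathcal B.\tag{4}$$
If $\mathcal A$ has weight at least $1/2$, then $S^2\ge R^*/4$. Otherwise $\mathbb E\|g\|^2\ge3R^*/16$ by (4). This proves part 1.

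For part 2, split $\mathcal B$ into at most $C\log(eq)$ groups according to the dyadic size of $R_\lambda$. The right-hand side of (4) is nonnegative, and within a group it is at least $\sqrt{R_\lambda R_\nu}/2$. Hence $(\sum_{\mathcal B}w_\lambda\sqrt{R_\lambda})^2\le C\log(eq)\mathbb E\|g\|^2$. Together with the bound on $S$, this proves part 2. $\square$

*Proof of Theorem 1.* The claim is trivial if $R^*<4$. Otherwise it is part 1 of Lemma 2. $\square$

In practice, both the grid and the weights are computed from the data. The next theorem covers all such rules. It even allows an oracle that knows $\beta_0$ and minimizes the realized loss.

**Theorem 2.** *For every $\mathbf X$, $\beta_0$ and $M$,*
$$R_n^*\le C\,\Gamma_M\Big\{\mathbb E\inf_{\mathbf w\in\mathcal H_M}L_n(\hat\beta(\mathbf w))+\frac{\sigma^2\log^5(ep)}n\Big\}.$$

By Carathéodory's theorem, $M=n+1$ covers the convex hull of the entire path of fits. Lower bounds for the tuned Lasso therefore extend to its averages. For instance, suppose that $\sigma$ is fixed, that $p$ is polynomial in $n$, and that every Lasso has risk at least of order $n^{-1/2}$, as in the slow-rate example of Dalalyan et al. (2017). Then every average has risk at least of order $n^{-1/2}/\log^3n$.

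The next result shows that none of the logarithms in $\Gamma_M$ can be removed. The gain is achieved by the Mallows weights of Feng and Liu (2020) with known variance. On a given grid, these weights $\hat{\mathbf w}$ minimize
$$C_n(\mathbf w):=\frac1n\|Y-\mathbf X\hat\beta(\mathbf w)\|^2+\frac{2\sigma^2}n\sum_\lambda w_\lambda\hat s_\lambda .$$

**Theorem 3.** *Let $q$ exceed a universal constant and let $M\ge2$. There exist a standardized design, a vector $\beta_0$ with four nonzero entries, a number $b\ge\sqrt q$, a grid of at most $M$ penalties and fixed weights $\mathbf w$ on this grid such that*
$$\mathbb E\inf_{\lambda\ge0}L_n(\hat\beta_\lambda)\ge\frac{\sigma^2b}{2n},\qquad \max\big\{R_n(\mathbf w),\ \mathbb EL_n(\hat\beta(\hat{\mathbf w}))\big\}\le\frac{C}{\log q\,\min(M,\log^2q)}\cdot\frac{\sigma^2b}{n}.$$

The debiased fit is obtained from the Lasso residual through a linear map, which need not preserve (1). The answer then changes completely.

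**Theorem 4.** *Let $q$ exceed a universal constant and let $\eta>0$ be any node-wise penalty. There exist a standardized design, a vector $\beta_0$ with four nonzero entries and $\mathbf w\in\mathcal H_2$ such that*
$$\mathbb E\inf_{\lambda\ge0}L_n(\hat\beta^d_\lambda)\ge c\,\frac{\sigma^2q}n,\qquad\mathbb EL_n(\hat\beta^d(\mathbf w))\le C\,\frac{\sigma^2}n .$$

At $\lambda=0$ the debiased Lasso is a least squares estimator, with risk at most $\sigma^2q/n$. Hence $G_M^d\le q$ always, and Theorems 1, 3 and 4 give the worst-case gains.

**Corollary 1.** *Let $M\ge2$, let $q$ exceed a universal constant, and suppose that $p\le n^a$ for a fixed $a\ge1$. Then, with constants depending only on $a$,*
$$\sup_{\mathbf X,\beta_0}G_M\asymp\log p\,\min(M,\log^2p),\qquad\sup_{\mathbf X,\beta_0}G_M^d\asymp\min(n,p).$$
*The orders are the same if the suprema are restricted to standardized designs and to vectors with four nonzero entries.*

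**Remark 2.** The designs in Theorems 3 and 4 have highly correlated columns and large coefficients, and the grid in Theorem 3 is very wide. They lie outside the Gaussian-design assumptions of Léonard et al. (2025). They describe the worst case, and we make no claim that such gains are typical.

## 5 Conclusion

Averaging along the Lasso path can change the order of the prediction risk, unlike averaging over nested least squares models. It can do so by at most three powers of $\log p$, however the weights are chosen, and Mallows weights can realize all three. For the debiased path no polylogarithmic bound holds without conditions on the design.

We have not optimized the constants or the remainder in Theorem 2. Our bounds for the Lasso do not match when $p$ grows faster than every power of $n$. It would also be useful to know the exact gain for random Gaussian designs.

## 6 Supplementary material: proofs

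### Proof of Theorem 2

We may assume that $R^*\ge4$. Let $\Lambda:=\{\lambda:T_\lambda\le169N^2\}$. This is an interval containing $0$, and on it $R_\lambda\le T_\lambda+N\le170N^2$. We first compare loss and risk on $\Lambda$. We then show that weight outside $\Lambda$ can be moved to $\lambda=0$.

*Step 1: Uniform concentration.* Let $\zeta$ be the supremum of $\big|\|f\|-\|f\|_{L^2}\big|$ over all $f$ of the form $h_\lambda$ or $h_\lambda-h_\nu$, with $\lambda,\nu\in\Lambda$. We claim that $\mathbb E\zeta^2\le C\log(eq)$.

Cut $\Lambda$ into at most $170N^2$ intervals $I$ according to $\lfloor T_\lambda\rfloor$, and choose a representative in each. Put $\Phi_I:=\sup_{\lambda,\nu\in I}\|h_\lambda-h_\nu\|$. By (2) and monotone convergence, $\mathbb E\Phi_I^2\le1$.

The variables $\Phi_I$ and the norms $\|f\|$ built from representatives are at most $CN^4$ nonnegative 2-Lipschitz functions of $\epsilon$. By Gaussian concentration and a union bound, their largest deviation from their $L^2$ norms has second moment at most $C\log(eq)$. Replacing $\lambda\in I$ by its representative changes $h_\lambda$ by at most $\Phi_I$ pointwise, and by at most $1$ in $L^2$. The claim follows.

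*Step 2: Weights on $\Lambda$.* We use $2\langle h_\lambda,h_\nu\rangle=\|h_\lambda\|^2+\|h_\nu\|^2-\|h_\lambda-h_\nu\|^2$ and $\|h_\lambda-h_\nu\|_{L^2}\le\sqrt{R_\lambda}+\sqrt{R_\nu}$. For $\lambda,\nu\in\Lambda$, they give
$$\langle h_\lambda,h_\nu\rangle\ge\mathbb E\langle h_\lambda,h_\nu\rangle-2\zeta\big(\sqrt{R_\lambda}+\sqrt{R_\nu}\big)-\zeta^2/2 .$$
For $\mathbf w\in\mathcal H_M$ supported on $\Lambda$, part 2 of Lemma 2 then yields
$$\|h_{\mathbf w}\|^2\ge R_{\mathbf w}-4\zeta\sum w_\lambda\sqrt{R_\lambda}-\zeta^2/2\ge R_{\mathbf w}/2-C\zeta^2\Gamma_M\log(eq).$$
By part 1 of the same lemma, for every value of $\epsilon$ and every such $\mathbf w$,
$$R^*\le C\Gamma_M\big\{\|h_{\mathbf w}\|^2+\zeta^2\Gamma_M\log(eq)\big\}.\tag{5}$$

*Step 3: Weights outside $\Lambda$.* Let $\mathcal L(\epsilon):=\inf_{\mathcal H_M}\|h_{\mathbf w}\|^2$ and $\rho^2:=5(\mathbb E\mathcal L+1)$. By Markov's inequality, applied four times, there is a value of $\epsilon$ at which
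$$\|\epsilon\|^2\le5N,\qquad\zeta^2\le C\log(eq),\qquad\mathcal L(\epsilon)<\rho^2,\qquad\mathcal L(-\epsilon)<\rho^2 .$$
Fix this value, and mark with a tilde the quantities computed at $-\epsilon$. Choose $\mathbf w,\tilde{\mathbf w}\in\mathcal H_M$ with $\|h_{\mathbf w}\|\le\rho$ and $\|\tilde h_{\tilde{\mathbf w}}\|\le\rho$. Define, using the weights $\mathbf w$ in all three sums,
$$t:=\sum_{\nu\notin\Lambda}w_\nu,\qquad g:=\sum_{\nu\notin\Lambda}w_\nu r_\nu,\qquad\tilde g:=\sum_{\nu\notin\Lambda}w_\nu\tilde r_\nu .$$

For $\nu\notin\Lambda$, the Lipschitz property gives $\|r_\nu\|\ge\sqrt{T_\nu}-(\|\epsilon\|^2+N)^{1/2}\ge10N$. Hence $\|g\|\ge10Nt$ by (1). Since $\|g-\tilde g\|\le2t\|\epsilon\|$, it follows that
$$\|\tilde g\|\le2\|g\|,\qquad\langle\epsilon,g-\tilde g\rangle\le\|g\| .$$
By (1), residuals computed from the same noise have nonnegative inner products. As $\tilde h_{\tilde{\mathbf w}}=-\epsilon-\sum\tilde w_\lambda\tilde r_\lambda$, we get $\langle\epsilon,\tilde g\rangle\le-\langle\tilde h_{\tilde{\mathbf w}},\tilde g\rangle\le\rho\|\tilde g\|$. Therefore
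$$\langle\epsilon,g\rangle\le(2\rho+1)\|g\|.$$

Let $\mathbf w'\in\mathcal H_M$ be obtained from $\mathbf w$ by moving all weight outside $\Lambda$ to $\lambda=0$. Then $h_{\mathbf w'}=\epsilon-\sum_\Lambda w_\lambda r_\lambda=h_{\mathbf w}+g$, and $\langle h_{\mathbf w'},g\rangle\le\langle\epsilon,g\rangle$ by (1). Thus
$$\rho^2\ge\|h_{\mathbf w'}-g\|^2\ge\|h_{\mathbf w'}\|^2-2(2\rho+1)\|g\|+\|g\|^2\ge\|h_{\mathbf w'}\|^2-(2\rho+1)^2 .$$
So $\|h_{\mathbf w'}\|^2\le C(\mathbb E\mathcal L+1)$. Apply (5) to $\mathbf w'$ and use $\Gamma_M\log^2(eq)\le\log^5(ep)$. $\square$

### Proof of Theorem 3

We first construct nested cones whose projections have an accurate combination. We then place these projections on a Lasso path, standardize the design, and treat the Mallows weights.

Throughout, $q$ is large. Put
$$k:=\lfloor q^{0.9}\rfloor,\quad\ell:=\log k,\quad b:=\lceil k^{0.6}\rceil,\quad\theta:=\sqrt b,\quad B:=\min\{M-1,\lfloor\ell^2/20\rfloor\}.$$
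Then $b\ge\sqrt q$ and $B\ell\asymp\log q\,\min(M,\log^2q)$. For $1\le i\le B$, let $\alpha_i:=k^{-0.45}e^{i/\ell}$, which lies in $[k^{-0.45},k^{-0.4}]$.

Take orthonormal vectors $u,u_0,u_1$, $e_{ij}$ $(i\le B,\ j\le k)$ and $f_1,\dots,f_b$ in $\mathbb R^n$. Let $\epsilon_u,\epsilon_0,\epsilon_1,\epsilon_{ij}$ be the coordinates of $\epsilon$ along $u,u_0,u_1,e_{ij}$, and let $\epsilon^f$ be its projection on the span of the $f_j$.

*Step 1: The cones.* Let $z_{ij}:=e_{ij}+\alpha_iu$. Let $\Pi_m$ be the projection of $\theta u+\epsilon$ on the convex cone generated by $\{z_{ij}:i\ge m\}$, with $\Pi_{B+1}:=0$. We construct $a_1,\dots,a_B>0$ such that
$$\sum_{m\le B}a_m\le2k^{-0.1},\qquad\mathbb E\Big\|\sum_{m\le B}a_m\Pi_m-\theta u\Big\|^2\le\frac{Cb}{B\ell}.\tag{6}$$

For a standard Gaussian variable $\xi$, let $\psi_1(t):=\mathbb E(\xi-t)_+$ and $\psi_2(t):=\mathbb E(\xi-t)_+^2$. For $t>0$ and $x\ge0$,
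$$\psi_2(t)\le2\psi_1(t)/t,\qquad\psi_2(t+x)\le e^{-tx}\psi_2(t).\tag{7}$$
The first bound follows from Stein's identity $\mathbb E\{\xi(\xi-t)_+^2\}=2\psi_1(t)$, and the second from comparing Gaussian densities.

Let $s_m$ be the unique solution of
$$s+\theta=k\sum_{i\ge m}\alpha_i\psi_1(\alpha_is),\tag{8}$$
whose left side increases and whose right side decreases in $s$. Put $t_m:=\alpha_ms_m$. Multiply (8) by $\alpha_m$ and evaluate both sides at $s=t/\alpha_m$, with $t=\sqrt{\ell/10}$. The left side is at most $t+1$, while the right side is at least $k^{0.1}\psi_1(t)=k^{0.05-o(1)}$. Hence
$$t_m^2\ge\ell/10,\qquad s_m\ge k^{0.4}\ge\theta .$$

For $i\ge m$ let $x_{ij}^m:=(\epsilon_{ij}-\alpha_is_m)_+$. Put $x^m:=\sum_{i\ge m,j}x^m_{ij}e_{ij}$ and $F_m:=\sum_{i\ge m,j}\alpha_ix_{ij}^m$. By (7) and (8),
$$\mathbb EF_m=s_m+\theta,\qquad\operatorname{Var}F_m\le k\sum_{i\ge m}\alpha_i^2\psi_2(\alpha_is_m)\le2(s_m+\theta)/s_m\le4 .$$

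Replace the $u$-coordinate of $\theta u+\epsilon$ by $F_m-s_m$. The projection of the modified vector on the $m$th cone is exactly $\sum x^m_{ij}z_{ij}=x^m+F_mu$. Indeed, the corresponding residual has inner product $\epsilon_{ij}-x_{ij}^m-\alpha_is_m\le0$ with $z_{ij}$, with equality when $x^m_{ij}>0$. The modification has size $|F_m-\mathbb EF_m-\epsilon_u|$ and projections are 1-Lipschitz. Therefore
$$\|\Pi_m-x^m-(s_m+\theta)u\|_{L^2}\le\sqrt5+2.\tag{9}$$

Set $a_m:=\theta/\{B(s_m+\theta)\}$. The first part of (6) holds, and $\sum a_m(s_m+\theta)=\theta$. For $i\ge m$ we have $\alpha_is_m\ge t_m+t_m(i-m)/\ell$, so (7) and (8) give
$$k\psi_2(\alpha_is_m)\le e^{-(i-m)/10}\,\frac{2k\psi_1(t_m)}{t_m}\le e^{-(i-m)/10}\,\frac{2s_m(s_m+\theta)}{t_m^2}\le e^{-(i-m)/10}\,\frac{20(s_m+\theta)^2}{\ell}.$$
By Minkowski's inequality within each block $i$,
$$\mathbb E\Big\|\sum_ma_mx^m\Big\|^2\le\sum_{i\le B}\Big(\sum_{m\le i}\frac\theta B\sqrt{\frac{20}\ell}\,e^{-(i-m)/20}\Big)^2\le\frac{Cb}{B\ell}.$$
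Together with (9) and $b\ge B\ell$, this proves (6).

*Step 2: A Lasso path through the cones.* Let $K>1$ and $\kappa_i:=K^{-2i}$. Consider the design $\mathbf Z$ with columns
$$Z_0:=K^{2B+4}u_0,\qquad u,\qquad z_{ij}+(1-\kappa_i)Z_0,\qquad K^{2B+2}f_j .$$
Take the mean $\mu:=\theta u+Au_0$ and the grid $\lambda_m:=K^{2m-1}$ for $m\le B$, $\lambda_{B+1}:=K^{2B+3}$. The columns along the $f_j$ are orthogonal to all others, so these coordinates are soft-thresholded at $\lambda K^{-2B-2}$.

Call the other coefficients $x_0,x_u,x_{ij}$, and put $v:=x_0+\sum(1-\kappa_i)x_{ij}$. Their contribution to the fit is $vZ_0+x_uu+\sum x_{ij}z_{ij}$. Their $\ell_1$ norm is at least
$$v+|x_u|+\sum_{i,j}\big\{\kappa_i(x_{ij})_++(2-\kappa_i)(-x_{ij})_+\big\},\tag{10}$$
with equality if $x_0\ge0$.

With (10) as the penalty, the problem separates. The fitted $u_0$-coordinate is $A+\epsilon_0-\lambda K^{-2B-4}$, and the minimizing $x_u,x_{ij}$ do not depend on $A$. For fixed $K,\lambda,\epsilon$ and all large $A$, this minimizer has $x_0>0$, so it is the Lasso solution.

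At $\lambda=\lambda_m$, the cost per unit of $(x_{ij})_+$ is at most $1/K$ if $i\ge m$. It is at least $K$ if $i<m$, and so are the unit costs of $|x_u|$ and of all $(-x_{ij})_+$. The vectors $u,z_{ij}$ are linearly independent, so the minimizers stay bounded as $K\to\infty$. Every limit point then minimizes the squared distance over the $m$th cone. Letting first $A\to\infty$ and then $K\to\infty$, we obtain, pointwise and in $L^2$,
$$h_{\lambda_m}\longrightarrow\Pi_m-\theta u+\epsilon_0u_0+\mathbf 1\{m\le B\}\,\epsilon^f,\qquad m\le B+1.\tag{11}$$

Next we show that every single Lasso has a large loss. If $\lambda\le K^{2B+1}$, the $f_j$-coordinates give
$$\|h_\lambda\|^2\ge\sum_j(|\langle f_j,\epsilon\rangle|-1/K)_+^2 .$$
For $\lambda\ge K^{2B+1}$, consider the event that $|\langle u,Y\rangle|$ and all $|\langle z_{ij},Y\rangle|$ are at most $K$. It does not depend on $A$, and its probability tends to one as $K\to\infty$. On this event, the residual $r$ of the Lasso restricted to $x_u=x_{ij}=0$ satisfies $|\langle u,r\rangle|\le\lambda$ and
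$$|\langle z_{ij}+(1-\kappa_i)Z_0,r\rangle|\le K+(1-\kappa_i)\lambda\le\lambda .$$
The restricted solution is thus a Lasso solution. Its fit has no $u$-component, so $\|h_\lambda\|^2\ge\theta^2=b$.

Since $\mathbb E\min(b,\chi_b^2)\ge b-\sqrt{2b}$, we can fix $K$, and then $A$, so that $\mathbb E\inf_\lambda\|h_\lambda\|^2\ge3b/4$ and all the $L^2$ errors in (11) are at most $1$.

*Step 3: Standardization.* Let $\delta>0$ be small. Replace each column $Z$ of $\mathbf Z$ by the two unit vectors
$$(1-\delta^2\|Z\|^2)^{1/2}\,u_1\pm\delta Z ,$$
where all the square roots are at least $1/2$. This gives $2(Bk+b+2)\le p$ columns. We repeat one of them to reach $p$ columns, which does not change the fits. Call this design $\mathbf X$. The mean $\mu$ is a combination of four of its columns.

Let $\|\cdot\|_{\mathbf Z}$ and $\|\cdot\|_{\mathbf X}$ denote the smallest $\ell_1$ norm of a representation in each design. For $v$ in the column space of $\mathbf Z$ and $s\in\mathbb R$,
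$$\|v\|_{\mathbf Z}\le\delta\|v+su_1\|_{\mathbf X}\le\|v\|_{\mathbf Z}+2\delta|s| .$$
The lower bound follows by discarding the $u_1$-coordinate. The upper bound follows by representing $v$ with differences of paired columns, and $su_1$ with the sum of one pair.

The function $\frac12\|Y-v-su_1\|^2+\lambda\|v\|_{\mathbf Z}$ is 1-strongly convex in $(v,s)$, with minimizer $(\hat\mu^{\mathbf Z}_\lambda,\epsilon_1)$. It lies below the $\mathbf X$-Lasso objective at penalty $\delta\lambda$, and at this minimizer the two differ by at most $2\delta\lambda|\epsilon_1|$. Hence
$$\|\hat\mu_{\delta\lambda}^{\mathbf X}-\hat\mu^{\mathbf Z}_\lambda-\epsilon_1u_1\|^2\le4\delta\lambda|\epsilon_1|.\tag{12}$$

Let $\bar\lambda:=\|\mathbf Z^TY\|_\infty$, so that $\hat\mu_{\bar\lambda}^{\mathbf Z}=0$. As $\delta\to0$, the bound (12) vanishes uniformly over $\lambda\le\bar\lambda$. By (F1) the norm of the fit is nonincreasing in the penalty, so $\|\hat\mu^{\mathbf X}_{\delta\lambda}\|\le|\epsilon_1|+o(1)$ uniformly over $\lambda\ge\bar\lambda$. Therefore
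$$\liminf_{\delta\to0}\ \inf_\lambda\|h_\lambda^{\mathbf X}\|\ge\inf_\lambda\|h^{\mathbf Z}_\lambda\|-|\epsilon_1| .$$
By Fatou's lemma and Minkowski's inequality, $\mathbb E\inf_\lambda\|h^{\mathbf X}_\lambda\|^2\ge b/2$ for small $\delta$. Fix such a $\delta$ with $4\delta\lambda_{B+1}\le1$.

Let $\mathbf w$ give weight $a_m$ to $\delta\lambda_m$ for $m\le B$, and the remaining weight to $\delta\lambda_{B+1}$. By (6), (11) and (12),
$$\sqrt{R_{\mathbf w}}\le2+\Big(\frac{Cb}{B\ell}+2+4k^{-0.2}b\Big)^{1/2}\le C\Big(\frac b{B\ell}\Big)^{1/2}.$$

*Step 4: The Mallows weights.* Put $\xi_\lambda:=\langle\epsilon,h_\lambda\rangle-\hat s_\lambda$. Up to a term free of the weights, $nC_n(\mathbf w)$ equals $\|h_{\mathbf w}\|^2-2\sum w_\lambda\xi_\lambda$. Hence
$$\|h_{\hat{\mathbf w}}\|^2\le\|h_{\mathbf w}\|^2+4\max|\xi_\lambda|,$$
where the maximum is over the grid. By (F1) and (F3), $\mathbb E\xi_\lambda^2=R_\lambda+d_\lambda$. On the grid this is at most $CBk$, by (11), (12) and $N\le Bk+b+3$. Thus $\mathbb E\max|\xi_\lambda|\le CB\sqrt k$, which is of smaller order than $b/(B\ell)$. $\square$

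### Proof of Theorem 4

The design has two mutually orthogonal blocks. In the first, the bias of the debiased fit changes sign along the path. The second keeps the loss large while this happens. Let $b:=\lfloor(q-9)/8\rfloor$ and $\rho:=\min(\eta/2,1/4)$.

*Step 1: The design.* The first block consists of unit vectors $x_1,x_2,x_3$ with
$$\langle x_1,x_2\rangle=0,\qquad\langle x_1,x_3\rangle=2\rho,\qquad\langle x_2,x_3\rangle=-\rho .$$
Their true coefficients are $D_1:=b/\rho$, $D_2:=(2b+\sqrt b)/\rho$ and $0$.

For the second block, take orthonormal vectors $u,v,e_1,\dots,e_b$ orthogonal to the first block. Put $\delta:=1/b$, $\kappa:=\delta/D_2$ and $\alpha:=\{4+8b(1-\kappa)^2\}^{-1/2}$. For all choices of signs, include two copies of each of the vectors
$$\pm\rho_0u+\alpha v,\qquad\pm\rho_1u+(1-\kappa)\alpha v\pm\delta e_j\quad(j\le b),$$
where $\rho_0,\rho_1>0$ make the norms equal to one. Complete the design with $p-8b-7\ge2$ copies of $u$. The mean in this block is $Av$, a combination of two columns.

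Consider the node-wise regressions. For $x_1,x_2,x_3$, all correlations with other columns are at most $\eta$ in absolute value, so $\hat\gamma_j=0$. Every other column has a twin, and the optimality conditions hold when $\hat\gamma_j$ puts $(1-\eta)_+$ on that twin. The residual is then $\min(\eta,1)X_j$, and $\hat\tau_j^2=\min(\eta,1)$.

In both cases the $j$th row of $\hat\Omega\mathbf X^T$ is $X_j^T$. The error of the debiased fit is therefore
$$h_\lambda^d=\epsilon+(H-I)r_\lambda,\qquad H:=\mathbf X\mathbf X^T,$$
and it can be computed block by block.

*Step 2: The first block.* Without noise, the optimality conditions give $r_\lambda=\min(\lambda,D_1)x_1+\min(\lambda,D_2)x_2$. Hence $(H-I)r_\lambda=\phi(\lambda)x_3$, where
$$\phi(\lambda):=\rho\{2\min(\lambda,D_1)-\min(\lambda,D_2)\}.$$
We have $\phi(D_1)=b$, and $\phi(\lambda)=-\sqrt b$ for all $\lambda\ge D_2$.

On this block, $H-I$ has operator norm $\sqrt5\rho\le1$. With noise, the error is therefore within $2\|\epsilon^{(1)}\|$ of $\phi(\lambda)x_3$, where $\epsilon^{(1)}$ is the three-dimensional noise of the block.

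*Step 3: The second block.* By the symmetry of the signs, $Hv=v$ and $He_j=8\delta^2e_j$. Let $\epsilon_u,\epsilon_v,\epsilon_j$ be the noise coordinates. Write $\epsilon_j=S_j+U_j$, where $S_j$ is $\epsilon_j$ soft-thresholded at $\lambda/D_2$.

We claim that for fixed $\epsilon$ and all large $A$, simultaneously for $\lambda\le bD_2$, the residual in this block is
$$r=(\lambda/\alpha)v+\sum_jU_je_j .$$
Its inner product with every column is at most $\lambda$ in absolute value. The inner product equals $\lambda$ for the columns $\pm\rho_0u+\alpha v$. When $S_j\ne0$, it also equals $\lambda$ for the columns containing $\operatorname{sign}(S_j)\delta e_j$.

It remains to write the proposed fit, $\epsilon_uu+(A+\epsilon_v-\lambda/\alpha)v+\sum S_je_j$, as a nonnegative combination of these columns. Represent each $S_je_j$ using the two signs of $\rho_1u$ equally. What is left is $\epsilon_uu+A'v$, with $A'\to\infty$ uniformly over $\lambda\le bD_2$. For large $A$ this is a nonnegative combination of $\pm\rho_0u+\alpha v$, which proves the claim.

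For large $A$, the debiased error in this block thus equals
$$\epsilon_uu+\epsilon_vv+\sum_j(S_j+8\delta^2U_j)e_j.\tag{13}$$
Since $H$ does not depend on $A$, the error also converges to (13) in $L^2$ as $A\to\infty$.

*Step 4: Conclusion.* For $\lambda\le D_2$, the squared norm of (13) is at least $\sum_j(|\epsilon_j|-1)_+^2$, because $S_j$ and $U_j$ have the same sign. For $\lambda\ge D_2$, the error in the first block has norm at least $\sqrt b-2\|\epsilon^{(1)}\|$. By Fatou's lemma and the law of large numbers, $\mathbb E\inf_\lambda\|h_\lambda^d\|^2\ge cb$ for large $A$.

Now give weight $w:=1/(1+\sqrt b)$ to $\lambda=D_1$, and weight $1-w$ to $\lambda=bD_2$. Since $wb-(1-w)\sqrt b=0$, the averaged error in the first block has norm at most $2\|\epsilon^{(1)}\|$.

In the second block, (13) has $L^2$ norm at most $\sqrt{b+2}$ at $\lambda=D_1$, and this is multiplied by $w\le b^{-1/2}$. At $\lambda=bD_2$ the threshold is $b$, so the $L^2$ norm of (13) is at most
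$$\sqrt2+\{b\,\mathbb E(|\epsilon_1|-b)_+^2\}^{1/2}+8\delta^2\sqrt b\le C.$$
The risk of the average is therefore at most $C$ for large $A$. Since $b\asymp q$, the theorem follows. $\square$
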